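# A short proof of the bound on the gap of expected minimum simple regrets

Claude

*Autonomous unpublished manuscript*

## Abstract

Ishibashi, Karasuyama, Takeuchi and Hino (2023) stop Bayesian optimization (BO) by means of a three-term upper bound on the one-step change of the expected minimum simple regret. We give a three-paragraph proof showing that the last term alone is an upper bound, with the same constant and the same probability. The proof uses the Cauchy–Schwarz and Markov inequalities and evaluates no Gaussian integral. One correction is unavoidable: with the usual confidence parameter, which ignores the noise level, the published inequality can fail with probability arbitrarily close to one. It holds after an explicit logarithmic adjustment of that parameter, and we show that logarithmic dependence on the noise precision is necessary. We also give a short proof that the criterion converges to zero, almost surely and for every acquisition function.

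## 1 INTRODUCTION

This paper concerns the guarantee behind a stopping criterion for BO. Because evaluations are expensive, one would like to stop when a further evaluation hardly changes the posterior expectation of the minimum. Theorem 1 of Ishibashi et al. (2023) bounds this change by three computable terms, and their Theorem 2 shows that the sum tends to zero.

Their proof of the bound splits the minimum around the best evaluated points, computes a bivariate Gaussian integral, and applies Pinsker's inequality to the remainder. The first two steps turn out to be unnecessary. The third has a gap: the inequality requires a bounded function, and the remainder is bounded only with high probability.

Our contributions are the following.

1: We prove the bound without its first two terms, for every acquisition function, under an explicit condition on the confidence parameter. If the usual parameter is kept, the same proof gives the bound with a floor of order $\sqrt{\log t}/t$ under the confidence width.

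2: We show that the bound is false with the usual parameter and no floor, even for a zero-mean prior with the squared exponential kernel. The uncorrected statement therefore has no proof.

3: We prove the convergence theorem in a stronger form by a counting argument.

## 2 BAYESIAN OPTIMIZATION

The objective $f:\Theta\to\mathbb R$ is drawn from a Gaussian process (GP) with fixed mean $m$ and kernel $k$. The domain is finite, or compact with $m$, $k$ and the sample paths continuous. At time $t$, an arbitrary acquisition rule selects $\theta_t$ from the past data. We then observe $y_t=f(\theta_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\lambda^{-1})$. Probabilities refer to this joint model.

Let $S_t$ be the first $t$ observations, including the initial design, and let $\Theta_t$ be their locations. We take $t\ge2$. The posterior $p_t$ has mean $\mu_t$, covariance $\sigma_t^2(\cdot,\cdot)$ and standard deviation $\sigma_t(\cdot)$. With $f^*$ the true minimum, the expected minimum simple regret is $R_t=\mathbb E_{p_t}[\min f]-f^*$. We write

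$$\Delta R_t=|R_t-R_{t-1}|=\bigl|\mathbb E_{p_t}[\min f]-\mathbb E_{p_{t-1}}[\min f]\bigr|,\qquad D_t=D_{\rm KL}[p_t\|p_{t-1}].$$

For a confidence parameter $\beta>0$, define

$$\mathrm{UCB}=\mu_{t-1}+\sqrt\beta\,\sigma_{t-1},\qquad \mathrm{LCB}=\mu_{t-1}-\sqrt\beta\,\sigma_{t-1},\qquad \kappa_{t-1}=\min_{\Theta_{t-1}}\mathrm{UCB}-\min_\Theta\mathrm{LCB}.$$

Like Ishibashi et al., we start from a confidence band that is valid on all of $\Theta$. We make its dependence on the level explicit: for some $A\ge0$ and $B>0$, which may depend on $S_{t-1}$,

$$p_{t-1}\Bigl(|f-\mu_{t-1}|\le\sqrt{A+B\log(1/u)}\;\sigma_{t-1}\text{ on }\Theta\Bigr)\ge1-u\qquad(0<u<1).\tag{1}$$

For finite $\Theta$, the normal tail bound $\Pr(|Z|>x)\le e^{-x^2/2}$ and a union bound give $A=2\log|\Theta|$ and $B=2$ (Srinivas et al., 2010).

The form (1) is no restriction on other domains either. Let $G$ be the supremum of the absolute value of a separable centered GP with variances at most one. If $\Pr(G\le g_0)\ge1/2$, then $\Pr(G>g_0+x)\le e^{-x^2/2}$ for $x\ge0$ (Borell, 1975). Thus any band of half-width $g_0\sigma_{t-1}$ and probability at least $1/2$ gives (1) with $A=2g_0^2$ and $B=4$. We make no other use of this result.

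## 3 EXISTING BOUNDS FOR STOPPING BAYESIAN OPTIMIZATION

Makarova et al. (2022) proposed stopping when $\kappa_{t-1}$, a high-probability bound on the simple regret, is small.

Ishibashi et al. (2023, Theorem 1) state that, with probability at least $1-\delta$,

$$\Delta R_t\le\Delta\tilde R_t:=v\bigl(\phi(g)+g\Phi(g)\bigr)+|\Delta\mu_t^*|+\kappa_{t-1}\sqrt{D_t/2}.\tag{2}$$

Here $\phi$ and $\Phi$ are the standard normal density and distribution function, $\theta_t^*$ minimizes $f$ over $\Theta_t$, and

$$\Delta\mu_t^*=\mu_{t-1}(\theta_{t-1}^*)-\mu_t(\theta_t^*),\quad v^2=\sigma_t^2(\theta_t^*)-2\sigma_t^2(\theta_t^*,\theta_{t-1}^*)+\sigma_t^2(\theta_{t-1}^*),\quad g=-\Delta\mu_t^*/v.$$

The first term of (2) is nonnegative, since $\phi(g)+g\Phi(g)=\int_{-\infty}^g\Phi$. At $v=0$ it may be read as zero or as its limit, and in both cases it is at most $|\Delta\mu_t^*|$. Their theorem does not specify $\beta$. Its proof asks only that the band have probability $1-\delta$, and their experiments use

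$$\beta_t=2\log\bigl(|\Theta|t^2\pi^2/(6\delta)\bigr).\tag{3}$$

Later stopping rules use posterior sampling (Wilson, 2024), evaluation costs (Xie et al., 2025) or sharper regret bounds (Wang et al., 2026). These works discuss the criterion (2), but we know of no proof of it besides the original argument.

Our tools are classical. Inequality (7) below is the proof of Pinsker's inequality by Kemperman (1969), with a weight retained in the Cauchy–Schwarz step. Gilardoni (2006) explains why its mixture gives the sharp constant. Weighted Pinsker inequalities were developed by Bolley and Villani (2005), and a second-moment version with a larger constant appears in Shkolnikov and Yeung (2026, Lemma G.1). Wang et al. (2026) also exploit the slack between two confidence widths together with a lower bound on the posterior variance. For convergence of GP posteriors under arbitrary sequential designs, see Bect et al. (2019).

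## 4 PROPOSED PROOF

If $f$ always lay between LCB and UCB, then $\min f$ would lie in an interval of length at most $\kappa_{t-1}$. Pinsker's inequality, applied to $\min f$ itself, would give $\Delta R_t\le\kappa_{t-1}\sqrt{D_t/2}$. To account for the paths that leave the band, we shorten the interval slightly and let the saving pay for them.

### 4.1 Upper Bound of the Gap and Its Convergence

Put $\overline\sigma=\max_\Theta\sigma_{t-1}$ and $\underline\sigma=\min_{\Theta_{t-1}}\sigma_{t-1}$.

**Theorem 1.** *Let $\delta\in(0,1)$ and $\eta\in(0,1/2]$, and take $\beta=A+B\log(1/\eta)$. For any acquisition function, with probability at least $1-\delta$,*

$$\Delta R_t\le\max\Bigl\{\kappa_{t-1},\;8\overline\sigma\sqrt{\beta\eta/\delta}\Bigr\}\sqrt{D_t/2}.\tag{4}$$

*If*

$$\eta\le\delta\,\underline\sigma^2/(16\,\overline\sigma^2),\tag{5}$$

*then the maximum equals $\kappa_{t-1}$, so on the same event*

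$$\Delta R_t\le\kappa_{t-1}\sqrt{D_t/2}\le\Delta\tilde R_t.\tag{6}$$

*Proof.* Condition on $S_{t-1}$. Write $p=p_t$, $q=p_{t-1}$ and $r=dp/dq$, which exists by Bayes' rule. Let $\|\cdot\|$ be the $L^2$ norm under $(p+2q)/3$. The function $\psi(r)=r\log r-r+1$ satisfies $(2r+4)\psi(r)-3(r-1)^2\ge0$, because the left side and its derivative vanish at $1$ and its second derivative is $4(\log r+1/r-1)\ge0$. Since $\mathbb E_q\psi(r)=D_t$, Cauchy–Schwarz gives, for every $F$ of finite norm,

$$|\mathbb E_pF-\mathbb E_qF|\le\mathbb E_q\Bigl[|F|\sqrt{\tfrac{2r+4}3}\sqrt{\psi(r)}\Bigr]\le2\|F\|\sqrt{D_t/2}.\tag{7}$$

Let $G$ be the least $x\ge0$ with $|f-\mu_{t-1}|\le x\sigma_{t-1}$ on $\Theta$, and put

$$b=\sqrt\beta,\qquad\varepsilon=\frac B{2\beta}\le\frac1{2\log2}<1,\qquad W=\max\Bigl\{2+\frac{G^2-\beta}B,\,0\Bigr\}.$$

Then $G\le(G^2+\beta)/(2b)\le(1-2\varepsilon)b+\varepsilon bW$, so on $\Theta$,

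$$(1-\varepsilon)\,\mathrm{LCB}+\varepsilon\,\mathrm{UCB}-\varepsilon b\overline\sigma W\;\le\;f\;\le\;\mathrm{UCB}+\varepsilon b\overline\sigma W.$$

Let $L=\min_\Theta\mathrm{LCB}$ and $U=\min_\Theta\mathrm{UCB}$. Taking minima shows that $\min f$ is within $\varepsilon b\overline\sigma W$ of the interval $[(1-\varepsilon)L+\varepsilon U,\;U]$, whose length is $(1-\varepsilon)(U-L)\le(1-\varepsilon)\kappa_{t-1}$. Applying (7) to $\min f$ minus the midpoint of this interval gives

$$\Delta R_t\le\bigl((1-\varepsilon)\,\kappa_{t-1}+\varepsilon\cdot2b\overline\sigma\|W\|\bigr)\sqrt{D_t/2}.\tag{8}$$

By (1), $q(W>w)\le\eta e^{2-w}$ for $w\ge0$, so $\mathbb E_qW^2\le\int_0^\infty2w\,\eta e^{2-w}dw=2e^2\eta\le16\eta$. The average of $p$ over the new observation is $q$. Markov's inequality therefore gives $\mathbb E_pW^2\le16\eta/\delta$ with probability at least $1-\delta$. On that event $\|W\|\le4\sqrt{\eta/\delta}$, and (8) implies (4). Finally, at the minimizer $\theta$ of UCB over $\Theta_{t-1}$ we have $\kappa_{t-1}\ge\mathrm{UCB}(\theta)-\mathrm{LCB}(\theta)\ge2b\underline\sigma$. Under (5) this is at least $8b\overline\sigma\sqrt{\eta/\delta}$, which proves (6). □

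Theorem 2 of Ishibashi et al. (2023) states that $\Delta\tilde R_t\to0$ with high probability. It assumes the GP-LCB acquisition function on a cube, a linear, squared exponential or Matérn kernel bounded by one, and a tail bound on derivatives. It also assumes that $\kappa_t$ is bounded and that $\theta_t^*$ is eventually constant. Its proof relies on a convergence lemma of Ha et al. (2019). All three kernel families satisfy the Hölder condition below, so the next theorem contains that result.

**Theorem 2.** *Let $\Theta\subset\mathbb R^d$ be bounded and $k(\theta,\theta)\le1$. Suppose that $\operatorname{Var}[f(\theta)-f(\theta')]\le C_0|\theta-\theta'|^\alpha$ under the prior, for some $C_0,\alpha>0$. Then $D_t\to0$ almost surely, for any acquisition function. Moreover, $\Delta\tilde R_t\to0$ almost surely on the event that $\kappa_t$ is bounded and $\theta_t^*$ is eventually constant.*

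*Proof.* Put $\tau_t=\sigma_{t-1}^2(\theta_t)\le1$. For $x\in(0,1]$, partition $\Theta$ into $O(x^{-d/\alpha})$ cells within which all increments have prior variance at most $x$. The posterior variance depends only on the locations. For fixed locations, it is the least variance of $f(\theta_t)$ minus a linear combination of the observations. If the cell of $\theta_t$ already contains $n\ge1/(\lambda x)$ observations, their average thus shows that $\tau_t\le x+1/(\lambda n)\le2x$.

Hence $\tau_t>2x$ for only $O(x^{-1-d/\alpha})$ indices $t$. Fix an integer $j>1+d/\alpha$. Summing over dyadic $x$ gives $\sum_t\tau_t^j\le C_1$, with $C_1$ nonrandom. By (10) below, $2D_t\le\lambda\tau_t(1+z_t^2)$, where $z_t$ is standard normal given $S_{t-1}$ and $\theta_t$. Therefore $\mathbb E\sum_tD_t^j<\infty$, and $D_t\to0$ almost surely.

When $\theta_t^*=\theta_{t-1}^*$, we have $v=0$, and (10) gives $|\Delta\mu_t^*|\le\sqrt{2D_t}$. Thus $\Delta\tilde R_t\le(4+\kappa_{t-1})\sqrt{D_t/2}$, which tends to zero on the stated event. □

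### 4.2 Formula for the Divergence

We rederive the known formula for $D_t$ (Ishibashi and Hino, 2021), which Theorem 1 does not need. Let

$$\tau_t=\sigma_{t-1}^2(\theta_t),\qquad\rho_t=\sqrt{\frac{\lambda\tau_t}{1+\lambda\tau_t}},\qquad z_t=\frac{y_t-\mu_{t-1}(\theta_t)}{\sqrt{\tau_t+\lambda^{-1}}}.$$

The density $dp_t/dp_{t-1}$ depends only on $f(\theta_t)$, so $D_t$ is the divergence between the two laws of that value. For $\tau_t>0$, a common affine map turns them into $\mathcal N(\rho_tz_t,1-\rho_t^2)$ and $\mathcal N(0,1)$. Hence

$$2D_t=\rho_t^2z_t^2+\log(1+\lambda\tau_t)-\rho_t^2,\tag{9}$$

and both sides vanish if $\tau_t=0$.

The mean update is $\mu_t(\theta)-\mu_{t-1}(\theta)=\sigma_{t-1}^2(\theta,\theta_t)\,z_t/\sqrt{\tau_t+\lambda^{-1}}$. When $k(\theta,\theta)\le1$, Cauchy–Schwarz and the bounds $\rho_t^2\le\log(1+\lambda\tau_t)\le\lambda\tau_t$ give

$$|\mu_t(\theta)-\mu_{t-1}(\theta)|^2\le\rho_t^2z_t^2\le2D_t\le\lambda\tau_t(1+z_t^2).\tag{10}$$

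### 4.3 Determination of the Confidence Parameter

Theorem 1 was proved conditionally on $S_{t-1}$, so $\eta$ may be chosen from (5) during the run. It can also be fixed in advance. Normalize the kernel so that $k(\theta,\theta)\le1$. Then the following standard bound holds:

$$\sigma_{t-1}^2(\theta)\ge\frac{k(\theta,\theta)}{1+\lambda t}.\tag{11}$$

To check it, let $a=k(\theta,\theta)>0$ and $\mathbf k=(k(\theta_i,\theta))_{i<t}$. Let $\mathbf K$ be the Gram matrix of the evaluated points and $\tilde{\mathbf K}=\mathbf K+\lambda^{-1}\mathbf I$. Positive semidefiniteness of the kernel gives $a\mathbf K\succeq\mathbf k\mathbf k^{\rm T}$, and $|\mathbf k|^2\le at$ gives $at\,\mathbf I\succeq\mathbf k\mathbf k^{\rm T}$. Hence $a\tilde{\mathbf K}\succeq(1+1/(\lambda t))\,\mathbf k\mathbf k^{\rm T}$. Testing this on $\tilde{\mathbf K}^{-1}\mathbf k$ yields $\mathbf k^{\rm T}\tilde{\mathbf K}^{-1}\mathbf k\le a\lambda t/(1+\lambda t)$, which is (11).

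If $k(\theta,\theta)\ge k_0>0$ at the evaluated points, then $\eta=k_0\delta/(16(1+\lambda t))$ satisfies (5). For finite $\Theta$ and $k(\theta,\theta)=1$, we obtain three statements, each with probability at least $1-\delta$.

- With $\beta=2\log\bigl(16|\Theta|(1+\lambda t)/\delta\bigr)$, inequality (6) holds at any given $t$.
- With the original parameter (3), for which $\eta=6\delta/(\pi^2t^2)$, inequality (6) holds at any given $t\ge10\lambda+4$.
- With the parameter (3) and any given $t$, we have $\Delta R_t\le\max\{\kappa_{t-1},\,7\sqrt{\beta_t}/t\}\sqrt{D_t/2}$.

### 4.4 Limitations and Extensions

We assume a correctly specified prior with fixed hyperparameters. Like (2), Theorem 1 concerns a single time $t$. Applying it with $6\delta/(\pi^2t^2)$ in place of $\delta$ makes it simultaneous over all times.

Its proof uses only the band (1), the relation $p_t\ll p_{t-1}$ and the fact that $p_t$ averages to $p_{t-1}$. It therefore also applies to non-Gaussian Bayesian surrogates with these properties.

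## 5 COUNTEREXAMPLES

Two examples show that some condition such as (5) is needed. They also rule out reading (2) as a guarantee for every fixed objective, since such a guarantee would survive averaging over the prior.

### 5.1 Necessity of the Logarithmic Adjustment

**Proposition 1.** *Fix $0<c<c'<1$. Let $\Theta=\{1,2\}$, with independent priors $f(1)\sim\mathcal N(0,1)$ and $f(2)\sim\mathcal N(M,1)$, where $M=\sqrt{c'\log\lambda}$. Evaluate point $1$ and then point $2$. If $\beta\le c\log\lambda$, the probability that (2) fails at $t=2$ tends to one as $\lambda\to\infty$.*

*Proof.* Put $s=(1+\lambda)^{-1/2}$, $\ell=(\log\lambda)^{1/4}$ and $x=\mu_1(1)=\mu_2(1)$. The variables $x$, $f(1)$, $f(2)-M$, $\mu_2(2)-M$ and $z_2$ are centered normals of variance at most one. With probability tending to one, all lie in $[-\ell,\ell]$. We work on this event, with $\lambda$ so large that $M-\sqrt\beta>2\ell$.

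Then $\theta_2^*=\theta_1^*=1$ and $\Delta\mu_2^*=0$, so the first two terms of (2) vanish. Point $1$ minimizes LCB, so $\kappa_1=2\sqrt\beta\,s$. By (9), $2D_2\le\ell^2+\log(1+\lambda)$. Hence $\Delta\tilde R_2=O(\lambda^{-1/2}\log\lambda)$.

Now write $\min f=f(1)-\max\{H,0\}$, where $H=f(1)-f(2)$. Under $p_1$, $H\sim\mathcal N(x-M,1+s^2)$, so

$$\mathbb E_{p_1}\max\{H,0\}\ge p_1(H\ge1)\ge\Phi(-M-\ell-1)=\lambda^{-c'/2+o(1)}.$$

Under $p_2$, $H$ has negative mean and variance $2s^2$, so $\mathbb E_{p_2}\max\{H,0\}\le s$. The mean of $f(1)$ is the same under both posteriors. Thus $\Delta R_2\ge\lambda^{-c'/2+o(1)}-s$, which exceeds $\Delta\tilde R_2$ for large $\lambda$. □

This covers (3) and every other parameter that is independent of $\lambda$. In the same example, Section 4.3 shows that $\beta=2\log\lambda+O(1)$ suffices for fixed $\delta$. The coefficient of $\log\lambda$ is therefore optimal within a factor of two.

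### 5.2 A Zero-Mean Stationary Prior

The failure does not depend on a special prior mean.

**Proposition 2.** *Fix $\beta>0$. Let $m=0$, $k(\theta,\theta')=e^{-(\theta-\theta')^2/2}$ and $\Theta=\{-h,0,h\}$, and evaluate $-h$, $h$, $0$ in this order. Taking $h$ small and then $\lambda$ large makes the probability that (2) fails at $t=3$ arbitrarily close to one.*

The proof is in Appendix A. In both examples, the evaluation order is one produced by the maximum-variance acquisition function when $\lambda$ is large.

## 6 CONCLUSION

The gap of expected minimum simple regrets can be bounded by applying a weighted Pinsker inequality directly to the minimum. This removes two of the three terms of the published bound and accounts for the sample paths outside the confidence band. The confidence parameter must grow logarithmically with the noise precision, unless the confidence width is given a floor. We leave open the best coefficient of $\log\lambda$, which lies between one and two on finite domains.

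## A Proof of Proposition 2

Let $a$ and $\bar f$ be the minimum and the average of $f(-h)$ and $f(h)$. Given these two values, $f(0)\sim\mathcal N(m_0,s_0^2)$, and $s_0>0$ because the kernel is strictly positive definite. As $h\to0$,

$$s_0^2+\mathbb E(m_0-\bar f)^2=\mathbb E(f(0)-\bar f)^2=\tfrac32-2e^{-h^2/2}+\tfrac12e^{-2h^2}=O(h^4).$$

In contrast, $\bar f-a=|f(h)-f(-h)|/2$ has the law of $(h+o(h))|Z|$, with $Z$ standard normal. Hence the event

$$E=\{f(0)>a,\;\;m_0-\sqrt\beta\,s_0>a\}$$

has probability tending to one.

Fix $h$, and write the noise as $\epsilon_i=\lambda^{-1/2}\xi_i$ with fixed standard normals $\xi_i$. As $\lambda\to\infty$, the means and covariances of $p_2$ and $p_3$ converge to their noiseless values. The expected minimum of a Gaussian vector is continuous in its mean and covariance. On $E$ we therefore have

$$\Delta R_3\to a-\mathbb E_Z\min\{a,\;m_0+s_0Z\}>0.$$

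Also on $E$, $\theta_3^*=\theta_2^*$, so $v=0$ and $\Delta\mu_3^*\to0$. For large $\lambda$, the minimum of LCB is attained at one of $\pm h$, where $\sigma_2\le\lambda^{-1/2}$. Thus $\kappa_2\le2\sqrt{\beta/\lambda}$. Since $z_3$ converges, (9) gives $D_3=O(\log\lambda)$. It follows that $\Delta\tilde R_3\to0$ on $E$, and Fatou's lemma gives

$$\liminf_{\lambda\to\infty}\Pr(\Delta R_3>\Delta\tilde R_3)\ge\Pr(E).\qquad\square$$
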